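# Nearly sharp iteration bounds for the MHSS preconditioner for the mass-conserved Ohta–Kawasaki equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case GMRES iteration count of the optimally tuned MHSS preconditioner of Zhang, Li and Jiang for the Ohta–Kawasaki equation. We work on the unit square or cube with bounded iterates, quasi-uniform meshes resolving the interface width $\epsilon$, time steps $\epsilon^2\le\Delta t\le1$, and nonlocal coefficient $\sigma\le1/(5\epsilon^2)$. The count is governed by the Morse index of the free energy at the Newton iterate. At index zero it is bounded uniformly in all parameters. For $\Delta t=\epsilon^2$, other iterates need about $\epsilon^{-d/(d+1)}$ steps for every value of the MHSS parameter. We also show that shifted solves and combinations of preconditioners cannot improve the exponent given by the Schur complement preconditioner, for iterations that have prescribed coefficients and tolerate exponentially small inner errors.

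## 1 Introduction

A diblock copolymer melt separates into fine domains rich in one or the other monomer. Ohta and Kawasaki [2] modelled this by the energy

$$E(u)=\int_\Omega\Big(\frac{\epsilon^2}{2}|\nabla u|^2+\frac14(1-u^2)^2+\frac\sigma2\big|(-\Delta)^{-1/2}(u-m)\big|^2\Big)dx,$$

where $m$ is the mean of $u$. The mass-conserving gradient flow is

$$u_t-\Delta w+\sigma(u-m)=0,\qquad w=-\epsilon^2\Delta u+u^3-u,$$

with homogeneous Neumann conditions. Convex splitting [3], finite elements and Newton's method lead to a two-by-two block linear system for each iterate $u$. Its difficulty depends on

$$\zeta=\frac{\Delta t}{1+\sigma\Delta t},\qquad \theta=\frac{\sqrt\zeta}{\epsilon}.$$

Several preconditioners for such systems omit the term containing $u$; see [4] for the Cahn–Hilliard equation and [5] for the Ohta–Kawasaki equation. The eigenvalue bound in [5] grows linearly with $\theta$. The analysis in [6] treats the matrix in which $u^2$ is replaced by $1$.

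Zhang, Li and Jiang [1] studied two preconditioners. Their Schur complement preconditioner also omits $u$ and has eigenvalue ratio $O(1+\theta)$. Their modified Hermitian and skew-Hermitian splitting (MHSS) preconditioner, related to [7, 8], keeps $u$ by solving with the leading block, and it has a free parameter $\alpha$. Their eigenvalue interval for MHSS has an endpoint ratio of order at least $h^{-4}$ as the mesh size $h$ tends to zero.

Two questions remain. One is what MHSS can achieve with the best $\alpha$. The other is whether its solves with the leading block, possibly shifted or combined with the Schur preconditioner, can remove the dependence on $\theta$. Under the assumptions (2.1) below and for $|u|\le2$, we prove the following.

1. For iterates of Morse index at most $\nu$ in dimension $d=2,3$, the worst-case count of MHSS with the best $\alpha$ is, up to logarithms,
$$\Theta(\nu)=1+\min\big\{\nu^{1/(d+1)},\ (\nu^2\theta^{-d})^{1/(d+2)}\big\},\qquad 0\le\nu\le\epsilon^{-d}.$$
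The same holds for $d=1$ when $\theta$ is bounded. The upper bound uses $\alpha=h^d$, and the lower bound holds for all $\alpha$ at one iterate.
2. At index zero, and hence at local minimizers, the spectrum for $\alpha=h^d$ lies in a fixed positive interval.
3. Consider an iteration with prescribed coefficients that accesses $u$ through products and shifted solves with the leading block. If it tolerates exponentially small inner errors, it needs $c\sqrt\theta$ rounds for $d=3$ and $c\sqrt{\theta/\log\theta}$ rounds for $d=2$. Under a locality condition this extends to GMRES.

We know of no earlier lower bound for MHSS on this equation. The closest result we know to the third item is the square-root lower bound of Zhang and White [9] for GMRES-accelerated ADMM on specially constructed matrices. Here the matrices must come from the equation, and any number of shifts is allowed.

The proofs borrow several ideas. The upper bound combines the treatment of outlying eigenvalues in [10] with eigenvalue counting on cubes, as in [11]. The MHSS lower bound uses an averaging lemma suggested by Wegner's estimate [12] and an interpolation argument modelled on [13]. The third item adapts the polynomial method of query complexity [15, 16]; see [17] for a related approach in optimization.

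Section 2 describes the linear system. Section 3 treats MHSS, Section 4 treats combinations, and Section 5 concludes. The longer proofs are in the appendices.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, $\|\cdot\|_Q$ for the $L^2$ norm on a set $Q$, and $|\cdot|$ for Euclidean norm or Lebesgue measure. For a matrix $X$ we put $\|v\|_X^2=v^TXv$, and $\preceq$ is the order of symmetric matrices. For a cube $Q$, $v_Q$ is the mean of $v$ on $Q$, and $tQ$ is the concentric cube scaled by $t$. Positive constants $c,C$ depend only on $d$ and the quasi-uniformity of the mesh.

## 2 Numerical discretization

### 2.1 The linear system

Let $\Omega=(0,1)^d$ with $d\in\{1,2,3\}$. Let $V_h$ be the continuous piecewise linear space on a quasi-uniform simplicial mesh of maximal diameter $h$. We identify functions with nodal vectors. The mass and stiffness matrices satisfy $ch^dI\preceq M\preceq Ch^dI$ and $0\preceq S\preceq Ch^{-2}M$. Throughout we assume

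$$\epsilon\le c_0,\qquad h\le c_0\epsilon,\qquad \epsilon^2\le\Delta t\le1,\qquad 0\le\sigma\epsilon^2\le\tfrac15, \tag{2.1}$$

where $c_0$ is a sufficiently small constant. In particular, $\epsilon^2/2\le\zeta\le1$.

For an iterate $0\ne u\in V_h$, define $L$ by $v^TLz=3(u^2v,z)$. The Newton matrix and the MHSS preconditioner of [1] are

$$\mathcal A=\begin{pmatrix}A&-M\\ M&B\end{pmatrix},\qquad \mathcal P_\alpha=\begin{pmatrix}A&-\alpha^{-1}AM\\ M&B\end{pmatrix},\qquad A=\epsilon^2S+L,\quad B=\zeta S.$$

We do not prescribe the mean of $u$. Every such $u$ is the first Newton iterate for the initial value $u$.

For comparison, the Schur preconditioner does not depend on $u$ and gives eigenvalues in

$$\big[\tfrac12,\ 1+\tfrac34\theta\|u\|_\infty^2\big], \tag{2.2}$$

by [1, Section 4.1].

Put $\Sigma=B+MA^{-1}M$ and $D_\alpha=B+\alpha^{-1}M^2$. Then

$$\|w\|_\Sigma^2=\zeta\|\nabla w\|^2+\max_{v\in V_h}\big(2(w,v)-\|v\|_A^2\big). \tag{2.3}$$

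If $3u^2\le a$, then $A\preceq\epsilon^2S+aM$. Diagonalizing $M^{-1}S$ and using $(\epsilon^2\lambda+a)^{-1}\ge a^{-1}-\epsilon^2\lambda a^{-2}$ gives

$$\Sigma\succeq\tfrac1{12}(\zeta S+M)\ \text{ if }|u|\le2,\qquad \Sigma\succeq\tfrac13M\ \text{ if }|u|\le1. \tag{2.4}$$

The Morse index $\operatorname{ind}u$ is the largest dimension of a space of mean-zero functions in $V_h$ on which

$$E''(u)[v,v]=\epsilon^2\|\nabla v\|^2+\big((3u^2-1)v,v\big)+\sigma\|v\|_{-1}^2$$

is negative definite. Here $\|v\|_{-1}=\sup_z(v,z)/\|\nabla z\|$. The proofs work whether $z$ ranges over $H^1(\Omega)$ or over $V_h$.

### 2.2 Local estimates

For each dyadic cube $Q\subset\Omega$ of side $r\ge\epsilon$, interpolating a smooth cutoff gives $\varphi_Q\in V_h$ with

$$0\le\varphi_Q\le1,\qquad \varphi_Q=1\text{ on }\tfrac1{16}Q,\qquad \operatorname{supp}\varphi_Q\subset\tfrac14Q,\qquad |\nabla\varphi_Q|\le C/r.$$

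The symbol $\varphi_Q$ always denotes this function, not a mean. For $t\ge1$, let $\omega(t)$ be $t$, $\log^2(2t)$ or $1$ for $d=1,2,3$ respectively.

**Lemma 2.1.**

(i) If $|u|\le2$, $Q$ has side $r\ge\epsilon$ and $\|u\|_Q^2\ge\gamma|Q|$ with $\gamma>0$, then
$$\|v\|_Q^2\le C_\gamma(r/\epsilon)^2\big(\epsilon^2\|\nabla v\|_Q^2+3\|uv\|_Q^2\big).$$

(ii) If $q\subset Q$ are dyadic cubes of sides $r\le s$, then
$$|w_q-w_Q|^2\le Cr^{2-d}\omega(s/r)\|\nabla w\|_Q^2.$$

(iii) If $u=1$ outside a union of dyadic cubes of sides at least $\epsilon$ and total volume $V$, then $\operatorname{ind}u\le V\epsilon^{-d}$. In particular, $\operatorname{ind}u\le\epsilon^{-d}$ always.

*Proof.* We use the Poincaré inequality $\|v-v_Q\|_Q\le(r/\pi)\|\nabla v\|_Q$ on a cube of side $r$. Part (i) follows from it and from
$$\gamma|Q|v_Q^2\le2\|uv\|_Q^2+8\|v-v_Q\|_Q^2.$$

For (ii), the means over a dyadic cube of side $t$ and over its parent in $Q$ differ by at most $Ct^{1-d/2}\|\nabla w\|_Q$. Sum along the chain from $q$ to $Q$.

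For (iii), divide the union into dyadic cubes with side in $[\epsilon,2\epsilon)$. If $v$ has mean zero on each of them, then $E''(u)[v,v]\ge0$. ∎

## 3 Convergence analysis for MHSS preconditioner

### 3.1 The iteration count

Let $Y=\mathcal P_\alpha^{-1}\mathcal A$ and $0<\tau\le1/2$. Define $\operatorname{IT}(u,\alpha,\tau)$ as the least degree of a real polynomial $p$ with $p(0)=1$ and $|p|\le\tau$ on the spectrum of $Y$. Since $Y$ is not normal in general, we first relate this number to GMRES.

**Lemma 3.1.** The spectrum of $Y$ consists of $1$ and the eigenvalues of $D_\alpha^{-1}\Sigma$. Moreover:

(i) In an inner product independent of $u$, left-preconditioned GMRES reduces every residual by the factor $\tau$ within $\operatorname{IT}(u,\alpha,\tau)$ steps. For $\alpha=h^d$, the same holds in the Euclidean product with factor $Ch^{-5}\tau$.

(ii) Let $k<\operatorname{IT}(u,\alpha,1/2)$. For every inner product, and for left or right preconditioning, some initial residual gives a relative residual greater than $1/(2k+2)$ after $k$ steps.

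*Proof.* With $T=\begin{pmatrix}I&-M^{-1}B\\0&I\end{pmatrix}$ we have

$$\mathcal AT=\begin{pmatrix}A&-AM^{-1}\Sigma\\M&0\end{pmatrix},\qquad \mathcal P_\alpha T=\begin{pmatrix}A&-AM^{-1}D_\alpha\\M&0\end{pmatrix}.$$

Hence $Y=T\operatorname{diag}(I,D_\alpha^{-1}\Sigma)T^{-1}$. This matrix is self-adjoint for the product with matrix $T^{-T}\operatorname{diag}(I,D_\alpha)T^{-1}$. For $\alpha=h^d$, the Euclidean condition numbers of $T$ and $D_\alpha^{1/2}$ are at most $Ch^{-4}$ and $Ch^{-1}$. This proves (i).

For (ii), the polynomials of degree at most $k$ with $p(0)=1$ form an affine space of dimension $k$. By Helly's theorem there are eigenvalues $\mu_0,\dots,\mu_k$ with $\max_j|p(\mu_j)|>1/2$ for every such $p$. Let $y_j$ be corresponding unit eigenvectors of the adjoint of $Y$.

As in Bang's lemma [14], choose signs that maximize the norm of $r_0=\sum_j\pm y_j$. Flipping one sign shows that $|\langle r_0,y_j\rangle|\ge1$ for each $j$. Thus $p(Y)r_0$ has norm greater than $1/2$, while $r_0$ has norm at most $k+1$. The argument also applies to the similar matrix $\mathcal A\mathcal P_\alpha^{-1}$. ∎

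### 3.2 Upper bound

**Theorem 3.2.** Assume (2.1), and let $0\ne u\in V_h$ with $|u|\le2$. Then

$$\operatorname{IT}(u,h^d,\tau)\le C\,\Theta(\operatorname{ind}u)\,\big(\omega(1+\theta)+\log\tau^{-1}\big).$$

If $\operatorname{ind}u=0$, all eigenvalues of $\mathcal P_{h^d}^{-1}\mathcal A$ lie in $[c,C]$, so $\operatorname{IT}(u,h^d,\tau)\le C\log\tau^{-1}$.

*Proof.* The proof is in Appendix A. ∎

### 3.3 Lower bound

Put $\Lambda=\log(\epsilon^{-1}\log h^{-1})$.

**Theorem 3.3.** Assume (2.1), and let $0\le\nu\le\epsilon^{-d}$. There is $u\in V_h$ with $0<u\le1$ and $\operatorname{ind}u\le\nu$ such that

$$\operatorname{IT}(u,\alpha,1/2)\ge c\,\Theta(\nu)/\Lambda^2\qquad\text{for every }\alpha>0.$$

*Proof.* The proof is in Appendix B. ∎

**Remark 3.4.** The parameter may be chosen after $u$ is known, so the theorem covers all the parameter rules in [1]. For $d=2,3$, the two theorems and (2.2) give the following counts, with logarithms omitted in the first two MHSS entries.

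| Iterates and time step | Schur | MHSS, best $\alpha$, worst case |
|---|---|---|
| all bounded iterates, $\Delta t=\epsilon^2$ | $O(1)$ | $\epsilon^{-d/(d+1)}$ |
| all bounded iterates, $\zeta$ of order $1$ | $O(\epsilon^{-1/2})$ | $\epsilon^{-d/(d+2)}$ |
| index zero, any $\Delta t$ in (2.1) | $O(\sqrt\theta)$ | $O(1)$ |

The first row also holds for $d=1$, the case in which [1] compares the two preconditioners numerically.

## 4 Combined block preconditioners

The table suggests combining the two preconditioners. One may also shift $A$ to remove its small eigenvalues, or cycle through shifts as in alternating direction methods. The following class includes these options.

A *scheme with $n$ rounds* for $\mathcal A(U,W)^T=b$ keeps a list of vectors, initially containing $b$. In each round it forms any finite number of vectors $y$ by applying fixed linear maps to the list. For each $y$ it appends either $Ly$ or $(A+Z)^{-1}y$, where $Z=\delta M+\delta'I$ with prescribed $\delta,\delta'\ge0$. The output $(\tilde U,\tilde W)$ is a fixed linear function of the final list.

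The linear maps and shifts may vary from one operation to the next and may depend on the mesh and all parameters, but not on $u$ or $b$. A product with $\mathcal A$ and an application of $\mathcal P_\alpha^{-1}$ each take one round. The Schur preconditioner takes none.

An inner solver is *$\eta$-accurate* if it replaces $(A+Z)^{-1}$ by $H^{-1}$, where $H=H(u,Z)$ is symmetric and

$$(1-\eta)(A+Z)\preceq H\preceq(1+\eta)(A+Z).$$

Let $n_*$ be $\theta^{1/3}$, $(\theta/\log\theta)^{1/2}$ or $\theta^{1/2}$ for $d=1,2,3$ respectively.

**Theorem 4.1.** There are constants $c,\theta_0>0$ with the following property. Assume (2.1) and $\theta\ge\theta_0$. Then there is an $e^{-cn_*}$-accurate inner solver for which the following hold whenever $n\le cn_*$.

(a) For every scheme with $n$ rounds there is $0\ne u\in V_h$ with $0\le u\le1$ such that, for $b=(0,M\mathbf 1)^T$,
$$\|\tilde W-W\|>\|W\|/12.$$

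(b) Let $J$ schemes with $n$ rounds be given. Suppose that their fixed maps couple only nodes at distance at most $\ell$, where
$$\ell\ge\sqrt\zeta,\qquad (J+1)^{1/d}(n+1)\ell\le c.$$
Then there are $0\ne u\in V_h$ with $0\le u\le1$ and $b\neq0$ such that every linear combination $X$ of the $J$ outputs satisfies
$$|b-\mathcal AX|\ge\frac{c\,|b|}{n_*\sqrt{J+1}}.$$

*Proof.* The proof is in Appendix C. ∎

**Corollary 4.2.** In the setting of Theorem 4.1, let a preconditioner be a scheme with $p$ rounds that uses this inner solver. Suppose its fixed maps have range at most $\ell_0$, with $\sqrt\zeta\le\ell_0\le\theta^{-3/2}$. If $k(p+1)\le cn_*$, there are an iterate $0\le u\le1$ and a right-hand side for which $k$ GMRES steps from zero leave a relative residual of at least $c/\theta$.

*Proof.* The $k$ vectors spanning the search space are outputs of schemes with $n=k(p+1)$ rounds and range $\ell=2k\ell_0$. For $c\le1/3$,
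$$(k+1)^{1/d}(n+1)\ell\le8c^3n_*^3\ell_0\le c.$$
Apply (b) with $J=k$. ∎

**Remark 4.3.** By (2.2), Chebyshev iteration with the Schur preconditioner has asymptotic convergence factor at most $1-c\theta^{-1/2}$ for $|u|\le1$, using one round per step. For $d=2,3$, no scheme improves this exponent. The theorem does not cover methods that rely on inner solves more accurate than $e^{-cn_*}$.

## 5 Conclusion

Under (2.1), in two and three dimensions, the Morse index and the time step determine the worst-case iteration count of MHSS on bounded iterates up to logarithms. With $\alpha=h^d$ the preconditioner is uniformly robust at stable states. No choice of $\alpha$ makes it robust at all bounded iterates. Within the class of Section 4, shifts and combinations do not improve the worst-case exponent of the Schur preconditioner. We have not determined the sharp MHSS count for $d=1$ and large $\theta$.

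## Appendix A. Proof of Theorem 3.2

Write $\nu=\operatorname{ind}u$. Call a dyadic cube $Q$ *soft* if $\|u\|_Q^2<\gamma|Q|$.

**Lemma A.1.** There are constants $\gamma\in(0,1/4]$ and $R\ge1$ with the following property. Let $r_0$ be the dyadic number in $[R\epsilon,2R\epsilon)$. For every dyadic $r\in[r_0,1]$, the soft cubes of side $r$ have total volume at most $C\nu\epsilon^d$.

*Proof.* Fix $0\ne\chi\in C_c^\infty((-1/4,1/4)^d)$. Put $F(x)=\sin(x_1/\sqrt2)\chi(x/R)$ and $f=\partial_1F$. With norms on $\mathbb R^d$,

$$\frac{\|\nabla f\|^2+\|F\|^2/5}{\|f\|^2}\longrightarrow\frac12+\frac25\qquad(R\to\infty).$$

Fix $R$ so that this ratio is at most $0.92$.

For a dyadic cube $q$ of side $r_0$ and centre $x^q$, put $f^q(x)=f((x-x^q)/\epsilon)$ and define $F^q$ likewise. Let $v^q$ be the nodal interpolant of $f^q$, minus the multiple of $\varphi_q$ that makes its mean zero. Then $v^q$ is supported in $q$, and

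$$\|v^q-f^q\|_\infty+\epsilon\|\nabla(v^q-f^q)\|_\infty\le Ch/\epsilon.$$

Let $v=\sum_qa_qv^q$. We have $f^q=\partial_1(\epsilon F^q)$, and $v^q-f^q$ has mean zero on $q$. Therefore

$$\|v\|_{-1}\le\epsilon\Big\|\sum_qa_qF^q\Big\|+\frac{r_0}{\pi}\Big\|\sum_qa_q(v^q-f^q)\Big\|.$$

The supports are disjoint and $\sigma\epsilon^2\le1/5$. For small $c_0$ it follows that

$$\epsilon^2\|\nabla v\|^2+\sigma\|v\|_{-1}^2\le0.95\|v\|^2.$$

Now use only cubes with $\|u\|_q^2<2\gamma|q|$. Since $\|v^q\|_\infty^2\le C\|v^q\|^2/|q|$, we have $3\|uv\|^2\le C\gamma\|v\|^2\le0.01\|v\|^2$ for small $\gamma$. Thus $E''(u)$ is negative definite on the span of these $v^q$, and there are at most $\nu$ such cubes. By Markov's inequality they fill at least half of every soft cube of side $r\ge r_0$. ∎

*Proof of the theorem.* Put $D=D_{h^d}$. This matrix is spectrally equivalent to $\zeta S+M$, so (2.4) bounds the eigenvalues of $D^{-1}\Sigma$ below by $c$.

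Let $G$ be the union of the soft cubes of side $r_0$. Lemmas A.1 and 2.1(i) give

$$|G|\le C\nu\epsilon^d,\qquad \|v\|_{\Omega\setminus G}\le C\|v\|_A.$$

If $\nu=0$, then $G$ is empty. Hence $A\succeq cM$ and $\Sigma\preceq CD$, which proves the last assertion. Assume now that $\nu\ge1$.

*Step 1.* Let $r\in[r_0,1]$ be dyadic and put $\rho=r/\epsilon$. Restrict $w$ so that $v=A^{-1}Mw$ has mean zero on every soft cube of side $r$. This imposes at most $C\nu\rho^{-d}$ linear conditions. The Poincaré inequality on the soft cubes and Lemma 2.1(i) on the others give $\|v\|\le C\rho\|v\|_A$. Hence

$$\|v\|_A^2=(w,v)\le C\big(\|w\|+\rho\|w\|_G\big)\|v\|_A.$$

Since $\|w\|_\Sigma^2=\zeta\|\nabla w\|^2+\|v\|_A^2$, we obtain

$$\|w\|_\Sigma^2\le C\big(\|w\|_D^2+\rho^2\|w\|_G^2\big). \tag{A.1}$$

By the minimax principle, at most $C\nu\rho^{-d}$ eigenvalues exceed $C\rho^2$.

*Step 2.* Let $s$ be the larger of $r$ and the dyadic number in $(\sqrt\zeta/2,\sqrt\zeta]$. Write $\omega=\omega(1+\theta)\ge\omega(s/r)$. Since
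$$s^{-d}\le4s^{2-d}/\zeta\le Cr^{2-d}\omega/\zeta,$$
Lemma 2.1(ii) gives, for every dyadic cube $q$ of side $r$,

$$w_q^2\le Cr^{2-d}\omega\|\nabla w\|^2+2s^{-d}\|w\|^2\le Cr^{2-d}\omega\zeta^{-1}\|w\|_D^2.$$

The form $\Phi(w)=\sum_q|G\cap q|\,w_q^2$ therefore has trace at most $C|G|r^{2-d}\omega/\zeta$ relative to $D$. So $\Phi(w)\le(r^2/\zeta)\|w\|_D^2$ on a subspace of codimension at most $C\omega\nu\rho^{-d}$. On that subspace,

$$\|w\|_G^2\le2\Phi(w)+Cr^2\|\nabla w\|^2\le C\rho^2\theta^{-2}\|w\|_D^2.$$

Together with (A.1), this shows that at most $C\omega\nu\rho^{-d}$ eigenvalues exceed $C(1+\rho^4\theta^{-2})$.

*Step 3.* Suppose that at most $j$ eigenvalues $\mu$ exceed $K\ge1$. Their factors $1-x/\mu$ have modulus at most one on $[0,K]$. Multiplying their product by a normalized Chebyshev polynomial for $[c,K]$ gives

$$\operatorname{IT}(u,h^d,\tau)\le j+C\sqrt K\log\tau^{-1}.$$

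Apply Step 1 with $\rho$ of order $\nu^{1/(d+1)}$, or Step 2 with $\rho$ of order $(\nu\theta)^{1/(d+2)}$. Both choices are available up to constant factors, because $1\le\nu\le\epsilon^{-d}$ and $1/2\le\theta\le1/\epsilon$. In the second case, $\nu\rho^{-d}$ and $\rho^2/\theta$ are both of order $(\nu^2\theta^{-d})^{1/(d+2)}$. The better of the two bounds proves the theorem. ∎

## Appendix B. Proof of Theorem 3.3

A large eigenvalue ratio alone does not force slow convergence, because eigenvalues may cluster. We use three lemmas to find an iterate for which they do not.

**Lemma B.1.** Let $p$ be a nonconstant real polynomial of degree at most $k$ with $p(0)=1$. Then $\{\log y:y>0,\ |p(y)|\le1/2\}$ is a union of at most $k$ compact intervals of total length at most $\log(16k^2)$.

*Proof.* Each component accounts for at least two zeros of $p^2-1/4$, counted with multiplicity. This bounds the number of components.

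Let the total length be $\log X>0$, and let $1=x_0<\dots<x_k=X$ be the Chebyshev extremal points of $[1,X]$. Choose $\log y_j$ in the set so that the part of the set to its left has length $\log x_j$. Then $y_j/y_i\ge x_j/x_i$ for $j>i$. Lagrange interpolation at zero gives

$$2\le\sum_j\prod_{i\ne j}\Big|1-\frac{y_j}{y_i}\Big|^{-1}\le\sum_j\prod_{i\ne j}\Big|1-\frac{x_j}{x_i}\Big|^{-1}=T_k\Big(\frac{X+1}{X-1}\Big)\le\exp\frac{2k}{\sqrt X-1},$$

where $T_k$ is the Chebyshev polynomial. Hence $\sqrt X\le4k$. ∎

**Lemma B.2.** Let $D$ be positive definite, and let $\Sigma_t$, $0\le t\le1$, be a continuous path of positive definite matrices with $\Sigma_0\preceq\Sigma_1$. Suppose $\|w\|_{\Sigma_1}^2\ge e^z\|w\|_{\Sigma_0}^2$ for some $w\ne0$. Then the logarithms of the eigenvalues of $D^{-1}\Sigma_t$ sweep out a set of measure at least $z$.

*Proof.* After a congruence, $\Sigma_0=I$ and $\Sigma_1$ is diagonal with first entry $X\ge e^z$. Put $\Sigma'=\operatorname{diag}(X,1,\dots,1)\preceq\Sigma_1$. Let $\mu_l$ and $\mu_l'$ be the ordered eigenvalues of $D^{-1}\Sigma_0$ and $D^{-1}\Sigma'$.

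By rank-one interlacing, the intervals $[\log\mu_l,\log\mu_l']$ have disjoint interiors. Comparing determinants shows that their total length is $\log X$. By continuity and $\Sigma'\preceq\Sigma_1$, each interval is swept out. ∎

**Lemma B.3.** Let $a>0$, $z\ge1$, and let $J,K,N$ be positive integers. For $1\le j\le J$, let $X_j(t)\subset\mathbb R$ be the set of values of finitely many functions of $t\in[0,a]^N$, each 1-Lipschitz in the maximum norm. Suppose that
$$\Big|\bigcup_{t\in\Gamma}X_j(t)\Big|\ge z$$
for every $j$ and every axis-parallel segment $\Gamma$ of length $a$ in the cube. If

$$N\ge16Kaz\log_2(2J),$$

then there is $t$ such that no $X_j(t)$ can be covered by $K$ intervals of total length at most $z-1$.

*Proof.* Fix $j$ and define

$$\psi(y,t)=\big(1-2K\operatorname{dist}(y,X_j(t))\big)_+,\qquad f(t)=\int_{\mathbb R}\psi\,dy,\qquad g_i(t)=\int_{\mathbb R}|\partial_{t_i}\psi|\,dy.$$

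A covering as in the statement implies $f(t)\le z-1/2$.

The function $\psi(y,\cdot)$ is $2K$-Lipschitz in the maximum norm. Hence $\sum_i|\partial_{t_i}\psi|\le2K\mathbf 1_{\psi>0}$ almost everywhere. Also $|\{y:\psi>0\}|\le2f$, because $\psi$ decreases linearly from $1$ with the distance to the nearest point. Thus

$$\sum_ig_i\le4Kf\quad\text{almost everywhere}. \tag{B.1}$$

Let $\Gamma$ be a segment of length $a$ in direction $i$, and let $t\in\Gamma$. If $y$ is swept out along $\Gamma$, then $1\le\psi(y,t)+\int_\Gamma|\partial_{t_i}\psi|$. Integrating in $y$ gives

$$z\le f(t)+\int_\Gamma g_i.$$

Put $\beta=8Kaz/N$ and let $s\le z-\beta$. If $f(t)\le s$, some subsegment of $\Gamma$ containing $t$ has $g_i$-integral exactly $\beta$. On that subsegment $f\le s+\beta$. So every $\Gamma$ that meets $\{f\le s\}$ satisfies

$$\int_\Gamma g_i\mathbf 1_{f\le s+\beta}\ge\beta.$$

Let $P(s)$ be the probability that $f(t)\le s$ for uniformly distributed $t$. Average the last inequality over $\Gamma$, sum over $i$, and use (B.1). This gives

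$$N\beta P(s)\le4Kaz\,P(s+\beta),$$

that is, $P(s)\le P(s+\beta)/2$.

For $l=\lfloor\log_2J\rfloor+1$ we have $l\beta\le1/2$, so $P(z-1/2)\le2^{-l}<1/J$. A union bound over $j$ completes the proof. ∎

*Proof of the theorem.* Let $\Theta=\Theta(\nu)$ and $k=\lfloor c_1\Theta/\Lambda^2\rfloor$, with $c_1$ small. We find $u$ with $\operatorname{IT}(u,\alpha,1/2)>k$ for all $\alpha$. If $k=0$, take $u=1$. Assume $k\ge1$, so that $\Theta$ is large.

*Step 1: the iterates.* Put $g(\rho)=\min\{\rho,\rho^2/\theta\}$. The solution $\rho_*$ of $\nu\rho_*^{-d}=g(\rho_*)$ satisfies $g(\rho_*)=\Theta-1$. Choose a dyadic $r$ with $\rho=r/\epsilon\in(\rho_*/(2\Lambda),\rho_*/\Lambda]$, and put $N=\lfloor\nu\rho^{-d}\rfloor$. Then

$$g(\rho)\ge\frac{\Theta}{8\Lambda^2}\ge\frac{k}{8c_1},\qquad N\ge\frac{\Lambda\Theta}4\ge\frac{k\Lambda^3}{4c_1},\qquad Nr^d\le\nu\epsilon^d\le1. \tag{B.2}$$

In particular $\epsilon\le r\le1$, and $\Omega$ contains disjoint dyadic cubes $Q_1,\dots,Q_N$ of side $r$.

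Let $a=2\log\epsilon^{-1}$. For $t\in[0,a]^N$, let $u_t$ equal $e^{-t_i/2}$ at the nodes in $\frac12Q_i$ and $1$ at all other nodes. Lemma 2.1(iii) gives $\operatorname{ind}u_t\le\nu$.

The nodal basis functions are nonnegative. Hence $\Sigma(t)$ increases with each $t_i$, and

$$e^{-\delta}\Sigma(t)\preceq\Sigma(t')\preceq e^\delta\Sigma(t)\qquad\text{if }\max_i|t_i-t_i'|\le\delta.$$

For any positive definite $D$, the logarithms of the ordered eigenvalues of $D^{-1}\Sigma(t)$ are therefore 1-Lipschitz.

*Step 2: the swept measure.* Let $\varphi=\varphi_{Q_i}$. If $t_i=0$, then $u_t=1$ on $Q_i$, and (2.3) gives
$$\|\varphi\|_\Sigma^2\le C(1+\theta^2\rho^{-2})\|\varphi\|^2.$$
If $t_i=a$, then $u_t=\epsilon\le1/\rho$ on the support of $\varphi$, so
$$\|\varphi\|_\Sigma^2\ge\|\varphi\|^4/\|\varphi\|_A^2\ge c\rho^2\|\varphi\|^2.$$

Both estimates hold for all values of the other coordinates, and their ratio is at least $cg(\rho)^2$. For small $c_1$, (B.2) makes this at least $e^z$, where

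$$z=\log(16k^2)+2.$$

By Lemma B.2, every axis-parallel segment of length $a$ sweeps out measure at least $z$, whatever $D$ is.

*Step 3: finitely many parameters.* Put $K=2k+1$ and $\delta=1/(2K)$. In a common eigenbasis of $B$ and $M^2$ we have $D_\alpha=\operatorname{diag}(\lambda_l+\alpha^{-1})$, where

$$0=\lambda_1<\lambda_2\le\dots\le\lambda_{\max}\le Ch^{-2}\lambda_2.$$

Choose $\alpha_1,\dots,\alpha_J$ so that the numbers $\log\alpha_j^{-1}$ form a $\delta$-net of $[\log(\delta\lambda_2),\log(\lambda_{\max}/\delta)]$ containing both endpoints. Since $K\le C/\epsilon$, we can arrange $\log_2(2J)\le C\Lambda$.

For every $\alpha>0$ there are an index $j$, a scalar $\xi>0$ and a matrix $D'$ such that

$$\operatorname{rank}(D'-D_\alpha)\le1,\qquad e^{-\delta}\xi D_{\alpha_j}\preceq D'\preceq e^\delta\xi D_{\alpha_j}. \tag{B.3}$$

To see this, consider three cases.

- Within the range of the net, take $D'=D_\alpha$ and the nearest net point.
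- If $\alpha^{-1}>\lambda_{\max}/\delta$, take $D'=D_\alpha$ and the upper endpoint. The diagonal entries of $\alpha D_\alpha$ and $\alpha_jD_{\alpha_j}$ all lie in $[1,1+\delta]$.
- If $\alpha^{-1}<\delta\lambda_2$, take the lower endpoint, and form $D'$ by changing the first entry of $D_\alpha$ to $\delta\lambda_2$.

*Step 4: conclusion.* We have $K\le3k$ and $a,z,\log_2(2J)\le C\Lambda$. By (B.2), for small $c_1$, Lemma B.3 applies to the logarithmic spectra $X_j(t)$ of $D_{\alpha_j}^{-1}\Sigma(t)$. Let $t$ be the point it provides.

Suppose $\operatorname{IT}(u_t,\alpha,1/2)\le k$ for some $\alpha$. By Lemma B.1, the logarithmic spectrum of $D_\alpha^{-1}\Sigma(t)$ lies in $k$ compact intervals of total length at most $z-2$.

Replace $D_\alpha$ by the matrix $D'$ of (B.3). By interlacing, each of the at most $k+1$ complementary intervals acquires at most one point. The new logarithmic spectrum thus lies in $K$ intervals of the same total length.

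Replacing $D'$ by $\xi D_{\alpha_j}$ moves each point by at most $\delta$, and the factor $\xi$ only translates the set. Hence $X_j(t)$ lies in $K$ intervals of total length at most $z-2+2K\delta=z-1$. This contradicts the choice of $t$. ∎

## Appendix C. Proof of Theorem 4.1

We use two known results.

**Degree bound** (Ehlich–Zeller and Rivlin–Cheney; see [15]). Suppose a real polynomial takes values in $[b_1,b_2]$ at $0,1,\dots,N$ and has derivative of modulus at least $b_0>0$ somewhere in $[0,N]$. Then its degree is at least $\sqrt{b_0N/(b_0+b_2-b_1)}$.

**Colourful Helly theorem** (Lovász; see [19]). If each of $J+1$ finite families of convex sets in $\mathbb R^J$ has empty intersection, one can choose a set from each family so that the chosen sets have empty intersection.

*Step 1: the iterates.* Choose a dyadic $r$ with $r/\epsilon\in[n_*,2n_*)$. Let $s\ge r$ be the largest dyadic number with $N=(s/r)^d\le c_2n_*^2$. Here $c_2$ is small, and $\theta_0$ is then taken large. The definition of $n_*$ gives, in each dimension,

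$$N\ge2^{-d}c_2n_*^2,\qquad N\le c_2(r/\epsilon)^2,\qquad s^2+Nr^2\omega(s/r)\le Cc_2\zeta. \tag{C.1}$$

In particular $s\le\sqrt\zeta\le1$.

To *perforate* a dyadic cube $q$ of side $r$, set $u=0$ at the nodes in $\frac12q$. All other nodal values are $1$. Number the subcubes of side $r$ in each dyadic cube of side $s$ from $1$ to $N$. For $x\in\{0,1\}^N$, let $u_x$ be obtained by perforating every subcube whose number $i$ has $x_i=1$.

For any set of perforations, $u=1$ on at least a quarter of every dyadic cube of side $r$. Lemma 2.1(i) therefore gives

$$A\succeq cn_*^{-2}M. \tag{C.2}$$

*Step 2: if $x\ne0$, then $\Sigma\succeq M$.* In each dyadic cube $Q$ of side $s$ choose a perforated subcube $q$, and put $a_Q=(w,\varphi_q)/(1,\varphi_q)$. The functions $\varphi_q$ have disjoint supports on which $u_x=0$, so $\|\varphi_q\|_A^2\le C\epsilon^2r^{d-2}$. Restricting (2.3) to their span gives

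$$\|w\|_\Sigma^2\ge\zeta\|\nabla w\|^2+c(r/\epsilon)^2r^d\sum_Qa_Q^2.$$

The Poincaré inequality gives $|a_Q-w_q|^2\le Cr^{2-d}\|\nabla w\|_q^2$. With Lemma 2.1(ii) we obtain

$$\|w\|_Q^2\le CNr^da_Q^2+C\big(s^2+Nr^2\omega(s/r)\big)\|\nabla w\|_Q^2.$$

Summing over $Q$ and using (C.1) proves the claim for small $c_2$.

*Step 3: the inner solver.* Let $A_0=\epsilon^2S+3M$. For any set of perforations,
$$A=A_0-\sum_qx^qL_q,$$
where $x^q\in\{0,1\}$ records whether $q$ is perforated. The matrices $L_q\succeq0$ involve only nodes in $\frac34q$, and $\sum_qL_q\preceq3M$.

The condition number of $A_0+Z$ is at most $C\epsilon^2/h^2$, uniformly in the shift. As in [18], Chebyshev approximation gives a polynomial $R_0$ in $A_0+Z$, of degree at most $r/(5h)$, such that the eigenvalues of $R_0(A_0+Z)$ lie within $2e^{-cr/\epsilon}$ of $1$. The matrix $R_0$ couples only nodes at distance at most $r/5$. Hence

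$$L_qR_0L_{q'}=0\qquad(q\ne q').$$

Define $H=R_0^{-1}-\sum_qx^qL_q$. By (C.2), $A_0+Z\preceq Cn_*^2(A+Z)$. So $H$ is $\eta$-accurate with $\eta\le Cn_*^2e^{-cn_*}$. For large $\theta_0$ this is at most $e^{-cn_*}$ with a smaller $c$. For all other iterates, use the exact solver.

Since $H$ is positive definite, its Neumann series converges, and the cross terms vanish:

$$H^{-1}=R_0+\sum_qx^q\sum_{j\ge1}R_0(L_qR_0)^j. \tag{C.3}$$

Both $H^{-1}$ and $L=3M-\sum_qx^qL_q$ are thus affine in the perforations. For the iterates $u_x$, the output of a scheme with $n$ rounds is a polynomial in $x$ of degree at most $n$.

*Step 4: proof of (a).* Let $\varphi\in V_h$ satisfy $\|\varphi\|=1$ and $\zeta\|\nabla\varphi\|^2\le1/6$. For $b=(0,M\varphi)^T$, the exact solution has $\Sigma W=M\varphi$. By (2.4),
$$\|W\|\le3,\qquad 0\le(\varphi,W)=\|W\|_\Sigma^2\le3.$$

If $x\ne0$, Step 2 gives $(\varphi,W)\le1$. If $x=0$, then $\|\varphi\|_\Sigma^2\le\frac16+\frac13$, and the Cauchy–Schwarz inequality gives $(\varphi,W)\ge2$.

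Suppose that $|(\varphi,\tilde W-W)|\le1/4$ for every $x$. Average $(\varphi,\tilde W)$ over the vectors $x$ with exactly $j$ ones. The result is a polynomial $p(j)$ of degree at most $n$, because a product of $l$ distinct coordinates averages to $\binom jl/\binom Nl$. It takes values in $[-1/4,13/4]$ at $0,\dots,N$, with $p(0)\ge7/4$ and $p(1)\le5/4$.

The degree bound gives $n\ge\sqrt{N/8}$. By (C.1), this is false when $n\le cn_*$ with $c$ small. Therefore

$$|(\varphi,\tilde W-W)|>1/4\quad\text{for some }x. \tag{C.4}$$

Taking $\varphi=\mathbf 1$ and using $\|W\|\le3$ proves (a).

*Step 5: the residual.* Let $(f_1,f_2)^T=b-\mathcal A(\tilde U,\tilde W)^T$. The equations $AU=MW$ and $MU+BW=M\varphi$ give

$$(\varphi,W-\tilde W)=W^Tf_2-U^Tf_1.$$

We have $\|U\|_A^2\le\|W\|_\Sigma^2\le3$, so $\|U\|\le Cn_*$ by (C.2). Hence $|U|+|W|\le Cn_*h^{-d/2}$, while $|b|\le Ch^{d/2}$. Thus (C.4) implies

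$$|b-\mathcal A(\tilde U,\tilde W)^T|>c_3|b|/n_*\quad\text{for some }x. \tag{C.5}$$

*Step 6: proof of (b).* The assumption on $\ell$ allows us to choose disjoint dyadic cubes $\Omega_0,\dots,\Omega_J$ of side at least $C_1(n+1)\ell$, with $C_1$ large. Let $b_j$ be the multiple of $(0,M\varphi_{\Omega_j})^T$ with $|b_j|=1$. Since $\ell\ge\sqrt\zeta$, Steps 4 and 5 apply to each $b_j$ after scaling.

By (C.3), a round enlarges supports by at most $\ell+Cr\le C\ell$, and it uses only perforations within that distance. For large $C_1$, all vectors and residuals generated from $b_j$ are therefore supported in $\frac12\Omega_j$. They depend only on the perforations in $\Omega_j$.

For $\xi\in\mathbb R^J$, combine the $J$ schemes with coefficients $\xi$. This is again a scheme with $n$ rounds. Let $\operatorname{res}_j(x,\xi)$ be its residual for $u_x$ and $b_j$. It is affine in $\xi$, so the sets

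$$\mathcal C_{j,x}=\{\xi:|\operatorname{res}_j(x,\xi)|\le c_3/n_*\}$$

are convex. By (C.5), $\bigcap_x\mathcal C_{j,x}=\emptyset$ for each $j$. The colourful Helly theorem gives $x^{(0)},\dots,x^{(J)}$ with $\bigcap_j\mathcal C_{j,x^{(j)}}=\emptyset$.

Let $u=u_{x^{(j)}}$ on $\Omega_j$ and $u=1$ elsewhere, and let $b=\sum_jb_j$. For every $\xi$, the residual is the sum of the vectors $\operatorname{res}_j(x^{(j)},\xi)$. Their supports are disjoint, and at least one has norm greater than $c_3/n_*$. Since $|b|=\sqrt{J+1}$, this proves (b). ∎
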